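# The Cost of Divergence-Free Rewards: Tight Simulator Bounds for Canonicalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions that differ by potential shaping are equivalent, so rewards are usually canonicalized before they are compared. Jenner, van Hoof and Gleave proposed the divergence-free representative, which has the least norm in its class. But the divergence involves incoming transitions, while simulators run forward. We determine what this mismatch costs. On $n$ states with known stationary weights, approximating the divergence-free distance within a factor $\rho>1$ and a small constant additive error takes $\Theta(n^{1-1/k})$ simulator calls, where
$$k=\left\lceil \frac{\operatorname{arcoth}\rho}{\operatorname{arcosh}(1/\gamma)}\right\rceil .$$
We also find the exact exponent for non-stationary weights. Switching to another canonicalization does not avoid the cost: if it stretches norms by at most a fixed factor below $1/\sqrt{1-\gamma^2}$, then evaluating it at a single transition takes $\Omega(n)$ calls. This constant is sharp.

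## 1 Introduction

A distance between reward functions should ignore potential shaping, which does not affect optimal policies (Ng, Harada, and Russell 1999). A common approach is to choose one representative from each shaping class and compare the representatives. Jenner, van Hoof, and Gleave (2022) obtained a natural choice from their discounted calculus: the unique representative $C(R)$ with zero divergence. It uses only allowed transitions, minimizes the $L^2$ norm within the class, and is 1-Lipschitz in $R$.

Given a table of all transitions, $C(R)$ can be found by solving a linear system. Large environments usually come with a simulator instead, which produces successors of a state but not its predecessors. Some canonicalizations can be estimated from a number of samples that does not grow with the state space. Can $C$, or anything with nearly its guarantees, be made equally cheap?

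We show that it cannot, and we find the entire trade-off between accuracy and cost. The cost is a staircase with explicit steps. For example, with $\gamma=0.99$ and stationary weights:

| Approximation factor | 8 | 4 | 3 | 2 | 1.1 |
|---|---|---|---|---|---|
| Simulator calls | $\Theta(1)$ | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ | $\Theta(n^{3/4})$ | $\Theta(n^{10/11})$ |

Section 4 develops an estimator and a matching family of hard examples, leading to the main result, Theorem 1. Section 5 treats two harder tasks, evaluation at a given transition and estimation with unknown state weights. In both, the cost jumps from constant to linear or nearly linear at a single threshold. All proofs are in Appendix A.

## 2 Related work

**Reward canonicalization.** Gleave et al. (2021) introduced canonicalization for comparing rewards. Wulfe et al. (2022) and Nyanhongo et al. (2025) adapted it to restricted sets of transitions. Our starting point is the Hodge decomposition of Jenner et al. (2022). Zhang, Tang, and Lan (2026) study a related decomposition of temporal-difference errors.

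The closest later work is by Skalse et al. (2024). They consider both norm-minimizing and value-based canonicalizations, observe that the latter need only samples of the dynamics, and prove that their metrics are bilipschitz equivalent in any fixed environment. The operator $B$ below is their VALPotential. We are not aware of previous query lower bounds for the divergence-free canonicalization. Our first threshold, $1/\sqrt{1-\gamma^2}$, is a familiar constant from temporal-difference learning (Tsitsiklis and Van Roy 1999; see also Scherrer 2010).

**Sublinear algorithms.** Exponents of the form $1-1/k$ arise in testing directed graphs from outgoing edges (Hellweg and Sohler 2012; Czumaj, Peng, and Sohler 2016; Peng and Wang 2023). In the tight results there, $k$ counts the source components of a forbidden subgraph of a bounded-degree graph. Here $k$ is set by the discount and the accuracy, and degrees are unrestricted.

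Our upper bound follows the strategy of Kong and Valiant (2018), who estimate regression residuals by combining moment estimates with a polynomial approximation. Their bounds concern independent samples from dense random designs and identify the required degree up to constant factors. We identify it exactly, against adaptive queries. Our examples draw on two known ideas: hiding a parity in a cycle (Verbin and Yu 2011), and using cycles to match spectral moments (Jin et al. 2023).

## 3 Preliminaries

### 3.1 Weighted transition graphs

Fix $\gamma\in(0,1)$. A *weighted transition graph* has finite sets of states $\mathcal S$ and actions $\mathcal A$, allowed transitions $\mathcal T\subseteq\mathcal S\times\mathcal A\times\mathcal S$, and positive weights $w$ on $\mathcal T$ that sum to one. Every state has an outgoing transition. Let $m(s)$ be the total weight leaving $s$. Rewards are elements of $L^2(\mathcal T,w)$ and potentials are elements of $L^2(\mathcal S,m)$.

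Following the regularity condition of Jenner et al., we call the graph *$\Lambda$-regular* if the total weight entering each state $s$ is at most $\Lambda m(s)$. Necessarily $\Lambda\ge1$. The stationary weights of a policy are 1-regular, and its discounted occupancy weights are $1/\gamma$-regular.

Except in Corollary 2, we assume $\gamma^2\Lambda<1$ and write
$$\beta=\gamma\sqrt\Lambda,\qquad \theta=\operatorname{arcosh}\frac1\beta,\qquad \lambda=\sinh^2\theta=\frac{1-\beta^2}{\beta^2},\qquad \rho_k=\coth(k\theta).$$
The numbers $\rho_k$ decrease from $\rho_1=1/\sqrt{1-\beta^2}$ to 1.

### 3.2 Canonicalization

The gradient of a potential is $(\operatorname{grad}\Phi)(s,a,s')=\gamma\Phi(s')-\Phi(s)$, and the divergence is its negative adjoint. The divergence-free representative $C(R)$ is therefore the orthogonal projection of $R$ onto $(\operatorname{im}\operatorname{grad})^\perp$. We study
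$$d(R):=\|C(R)\|=\min_\Phi\|R+\operatorname{grad}\Phi\|.$$
The distance between two canonicalized rewards is $\|C(R_1)-C(R_2)\|=d(R_1-R_2)$.

More generally, a *canonicalization* $K$ chooses one representative of each shaping class on every $\Lambda$-regular graph. It need not be linear. It has *expansion* $\rho$ if $\|K(R)\|\le\rho\|R\|$ for all $R$. This holds, for example, if $K$ is $\rho$-Lipschitz and $K(0)=0$. Since $K(R)=K(C(R))$, expansion $\rho$ implies
$$d(R)\le\|K(R)\|\le\rho\, d(R).\tag{1}$$

### 3.3 Simulator access

An *instance* is a $\Lambda$-regular graph with at most $n$ states, together with a reward satisfying $|R|\le1$. An algorithm knows $\gamma$, $\Lambda$, $\mathcal S$ and $m$. In one *call*, it names any state $s$ and receives an outgoing transition $t$, drawn with probability $w(t)/m(s)$, along with $R(t)$. Calls may be adaptive.

**Definition 1.** A *$(\rho,\varepsilon)$-estimator* is an algorithm whose output $\hat d$ satisfies
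$$d(R)-\varepsilon\le\hat d\le\rho\,d(R)+\varepsilon$$
with probability at least $2/3$ on every instance.

We count calls in the worst case. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

## 4 Estimating the divergence-free distance

Forward simulation reveals that two transitions enter the same state only when two rollouts collide. With about $n^{1-1/k}$ rollouts, chains of $k$ rollouts joined by collisions begin to appear. We show that such chains determine $d(R)$ up to a factor $\rho_k$, and that nothing else an algorithm sees improves this factor.

### 4.1 What rollouts can measure

Let $P$ be the Markov operator of the simulator, and let $(Jh)(s,a,s')=h(s)$. The map $J$ is an isometry, and $J^*R$ is the expected immediate reward. Shaping $R$ by its own value function gives
$$BR:=R+\operatorname{grad}\,(I-\gamma P)^{-1}J^*R .$$
This can be estimated by rollouts. Its relation to $d$ is governed by the operator $Y:=BJJ^*B^*$.

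**Lemma 1.** *The map $B$ is a canonicalization, the spectrum of $Y$ lies in $[0,1/\lambda]$, and*
$$d(R)^2=\langle BR,(I+Y)^{-1}BR\rangle .$$

We can replace the inverse by a polynomial at a controlled loss.

**Lemma 2.** *For each $k\ge1$, there is a polynomial $p$ of degree $k-1$, depending only on $k$ and $\theta$, such that*
$$d(R)^2\le\langle BR,p(Y)BR\rangle\le\rho_k^2\,d(R)^2 .$$

Each power of $Y$ costs one collision.

**Proposition 1.** *For any fixed $j\ge0$ and $\varepsilon,\alpha>0$, the moment $\langle BR,Y^jBR\rangle$ can be estimated within $\varepsilon$, with probability at least $1-\alpha$, using $O(n^{1-1/(j+1)})$ calls.*

### 4.2 Gadgets

All our hard examples are episodic tasks in which only one step is unknown to the algorithm.

**Definition 2.** A *gadget* is a random triple $(u,a,v)$ consisting of a *fork* $u\in\mathcal U$, an action $a$, and an *exit* $v\in\mathcal V$, together with a reward $r(u,a,v)\in[-1,1]$. All sets are finite, $u$ and $v$ have full support, and $\mathbb E[r\mid u]=0$. Its *energy* is
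$$\mathcal E:=\min_{f,g}\Big(\mathbb E\big(r+g(v)-f(u)\big)^2+\lambda\,\mathbb E\, g(v)^2\Big).$$

The *$L$-extension* of a gadget is a graph with layers $-L,\dots,L$, where $L\ge1$. Layers $i\le0$ are copies of $\mathcal U$, and layers $i\ge1$ are copies of $\mathcal V$. Draw $(u,a,v)$ and an independent copy $u'$ of $u$, and form the *episode*
$$(-L,u)\to\cdots\to(0,u)\xrightarrow{\,a\,}(1,v)\to\cdots\to(L,v)\to(-L,u').$$
The step from layer 0 has reward $r$. All other steps use one fixed action and have reward zero. A transition leaving layer $i$ has weight $\Lambda^{-i}/W$ times its probability of occurring in the episode, where $W=\sum_{i=-L}^L\Lambda^{-i}$.

The long paths before and after the gadget turn discounting into the penalty $\lambda\,\mathbb E g^2$.

**Lemma 3.** *The $L$-extension of any gadget is $\Lambda$-regular and satisfies*
$$\mathcal E\le W d(R)^2\le(1+\eta_L)\,\mathcal E,\qquad \eta_L:=\frac{\beta^{2L}}{1-\beta^{2L}}+\frac{\beta^{2L}}{\lambda}.$$

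Note that $\eta_L\to0$, and that neither $\eta_L$ nor $W$ depends on the gadget.

### 4.3 Twisted cycles

Fix $k,M\ge1$ and $\sigma\in\{\pm1\}$. We build a random gadget from $M$ independent blocks. Each block has exits $(j,e)$ for $1\le j\le k$ and $e=\pm1$. It also has signs $z_0,\dots,z_k$, chosen uniformly subject to $z_0\cdots z_k=\sigma$. Its $2k$ forks each have actions $a=\pm1$, and they come in $k+1$ types:

- **Type 0** has one fork. Action $a$ leads to $(1,az_0)$ with reward $a$.
- **Type $j$**, for $1\le j<k$, has one fork for each $e=\pm1$. Action $+1$ leads to $(j,e)$ and action $-1$ leads to $(j+1,ez_j)$. Both rewards are zero.
- **Type $k$** has one fork. Action $a$ leads to $(k,-az_k)$ with reward $a$.

The $2kM$ forks are named by a uniformly random bijection with $\mathcal U=\{1,\dots,2kM\}$. In the resulting gadget, $u$ and $a$ are independent and uniform. Then $v$ is uniform too, so the state weights reveal nothing.

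If we view forks as edges between exits, each block is a cycle with two rewarded edges opposite each other. The parity $\sigma$ determines whether these two rewards point the same way around the cycle.

**Proposition 2.**

1. *The gadget has energy $\mathcal E_\sigma=\frac{\tanh\theta}{k}\,\rho_k^{\,\sigma}$. In particular, $\mathcal E_{+1}/\mathcal E_{-1}=\rho_k^2$.*
2. *For any algorithm making at most $q$ calls to the $L$-extension, the output distributions under $\sigma=+1$ and $\sigma=-1$ have total variation distance at most $q^{k+1}/M^k$.*

### 4.4 The exact trade-off

The factor hidden by the cycles is exactly the factor lost by the polynomial.

**Theorem 1.** *Let $k\ge1$.*

1. *For every $\varepsilon>0$, there is a $(\rho_k,\varepsilon)$-estimator that makes $O(n^{1-1/k})$ calls.*
2. *For every $1\le\rho<\rho_k$, there is an $\varepsilon>0$ such that every $(\rho,\varepsilon)$-estimator makes $\Omega(n^{1-1/(k+1)})$ calls.*

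*Hence, for every $\rho>1$ and all sufficiently small $\varepsilon>0$, the optimal number of calls is $\Theta(n^{1-1/k})$, where $k=\lceil\operatorname{arcoth}(\rho)/\theta\rceil$.*

The lower bound holds even if a call returns all outgoing transitions of a state, with their weights and rewards. The hard instances have two actions and deterministic dynamics apart from the reset. Their rewards depend only on the state and action, so evaluating the reward at impossible next states would not help either.

By (1), the lower bound extends to other canonicalizations.

**Corollary 1.** *If $K$ has expansion $\rho<\rho_k$, then estimating $\|K(R)\|$ to a sufficiently small constant error takes $\Omega(n^{1-1/(k+1)})$ calls.*

At the two extremes of the trade-off, no fixed polynomial saving is possible.

**Corollary 2.** *Suppose that $\rho=1$, or that $\gamma^2\Lambda\ge1$ and $\rho\ge1$ is arbitrary. For every $\delta>0$, there is an $\varepsilon>0$ such that every $(\rho,\varepsilon)$-estimator makes $\Omega(n^{1-\delta})$ calls.*

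## 5 Two tasks with a single threshold

### 5.1 Evaluating a canonical reward

To inspect a canonical reward or train on it, we need its values as well as its norm. Collisions elsewhere in the graph are now of no use.

**Definition 3.** An *$\varepsilon$-evaluator* for $K$ receives a transition $t$ and its reward, makes simulator calls, and outputs a number $\xi$. On every instance, it must satisfy $\mathbb E(\xi-K(R)(t))^2\le\varepsilon^2$, where the expectation includes $t\sim w$.

**Theorem 2.** *The canonicalization $B$ has expansion $\rho_1$ and has an $\varepsilon$-evaluator with $O(1)$ calls for every $\varepsilon>0$. If $K$ has expansion $\rho<\rho_1$, then for some $\varepsilon>0$, every $\varepsilon$-evaluator for $K$ makes $\Omega(n)$ calls.*

In particular, evaluating $C(R)$ takes $\Omega(n)$ calls. Among all canonicalizations that can be evaluated in sublinearly many calls, linear or not, shaping by the value function has the least expansion.

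### 5.2 Unknown state weights

The estimator of Theorem 1 uses the values $m(s)$ to weight collisions. If the weights come from running a policy, we may only be able to sample from $m$. The intermediate steps of the staircase then disappear.

**Theorem 3.** *Suppose $m$ is available only through independent samples, each counted as a call. For every $\varepsilon>0$, there is a $(\rho_1,\varepsilon)$-estimator with $O(1)$ calls. For every $1\le\rho<\rho_1$, there is an $\varepsilon>0$ such that every $(\rho,\varepsilon)$-estimator makes at least $n^{1-o(1)}$ calls.*

## 6 Conclusion

The optimal norm and Lipschitz constant of the divergence-free canonicalization come at an unavoidable cost under forward simulation. We determined the growth of that cost with the number of states for every approximation factor above one. We also showed that value-based shaping attains the best expansion available at constant cost.

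Our bounds are worst-case, and we have not optimized their dependence on the horizon or the additive error. It would be useful to know which structural assumptions on the dynamics remove the barrier. Another open question is the corresponding trade-off for distances that also normalize the scale of rewards.

## References

- Czumaj, A.; Peng, P.; and Sohler, C. 2016. Relating two property testing models for bounded degree directed graphs. *STOC*.
- Gleave, A.; Dennis, M.; Legg, S.; Russell, S.; and Leike, J. 2021. Quantifying differences in reward functions. *ICLR*.
- Hellweg, F.; and Sohler, C. 2012. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. *ESA*.
- Jenner, E.; van Hoof, H.; and Gleave, A. 2022. Calculus on MDPs: potential shaping as a gradient. arXiv:2208.09570.
- Jin, Y.; Musco, C.; Sidford, A.; and Singh, A. V. 2023. Moments, random walks, and limits for spectrum approximation. *COLT*.
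- Kong, W.; and Valiant, G. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.
- Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*.
- Nyanhongo, C.; et al. 2025. Reward distance comparisons under transition sparsity. arXiv:2504.11508.
- Peng, P.; and Wang, Y. 2023. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089.
- Scherrer, B. 2010. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*.
- Skalse, J.; Farnik, L.; Motwani, S. R.; Jenner, E.; Gleave, A.; and Abate, A. 2024. STARC: a general framework for quantifying differences between reward functions. *ICLR*.
- Tsitsiklis, J. N.; and Van Roy, B. 1999. Optimal stopping of Markov processes. *IEEE Transactions on Automatic Control* 44(10).
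- Valiant, P. 2011. Testing symmetric properties of distributions. *SIAM Journal on Computing* 40(6).
- Verbin, E.; and Yu, W. 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.
- Wulfe, B.; et al. 2022. Dynamics-aware comparison of learned reward functions. *ICLR*.
- Zhang, Z.; Tang, S.; and Lan, T. 2026. Cochain perspectives on temporal-difference signals for learning beyond Markov dynamics. arXiv:2602.06939.

## Appendix A: Proofs

### A.1 Estimating the divergence-free distance

**Proof of Lemma 1.** For $(s,a,s')\sim w$, Jensen's inequality and regularity give
$$\|P\Phi\|^2\le\mathbb E\,\Phi(s')^2\le\Lambda\|\Phi\|^2 .$$
Thus $\|\gamma P\|\le\beta$ and $\|\operatorname{grad}\|\le1+\beta$.

Since $J^*\operatorname{grad}=\gamma P-I$, we have $B\operatorname{grad}=0$ and $J^*B=0$. The first identity, together with $BR-R\in\operatorname{im}\operatorname{grad}$, shows that $B$ is a canonicalization. The second shows that $\operatorname{im}B\perp\operatorname{im}J$.

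Put $X=BJ$, so that $Y=XX^*$. Under the invertible substitution $h=(I-\gamma P)\Phi$, we have $\operatorname{grad}\Phi=Xh-Jh$. By orthogonality,
$$d(R)^2=\min_h\big(\|BR+Xh\|^2+\|h\|^2\big)=\langle BR,(I+XX^*)^{-1}BR\rangle .$$
The minimum is attained at $h=-X^*(I+XX^*)^{-1}BR$.

Finally, using $\gamma P\Phi=\Phi-h$,
$$\begin{aligned}
\|Xh\|^2+\|h\|^2=\|\operatorname{grad}\Phi\|^2
&\le(1+\beta^2)\|\Phi\|^2-2\langle\Phi,\gamma P\Phi\rangle\\
&=2\langle\Phi,h\rangle-(1-\beta^2)\|\Phi\|^2\le\frac{\|h\|^2}{1-\beta^2}.
\end{aligned}$$
So $\|X\|^2\le\beta^2/(1-\beta^2)=1/\lambda$. ∎

**Proof of Lemma 2.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and set
$$p(y)=\frac{\cosh 2k\theta-T_k(1-2\lambda y)}{(\cosh2k\theta-1)(1+y)} .$$
Since $1+2\lambda=\cosh2\theta$, the numerator vanishes at $y=-1$. Hence $p$ is a polynomial of degree $k-1$. For $y\in[0,1/\lambda]$ we have $|T_k(1-2\lambda y)|\le1$, so
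$$1\le(1+y)p(y)\le\frac{\cosh2k\theta+1}{\cosh2k\theta-1}=\rho_k^2 .$$
Now apply Lemma 1 in an orthonormal eigenbasis of $Y$. ∎

**Proof of Proposition 1.** All constants below are independent of the instance.

*Truncation.* Let $B_H=I+\operatorname{grad}\sum_{i<H}(\gamma P)^iJ^*$. Both $B$ and $B_H$ have norm at most $2/(1-\beta)$, and
$$\|B-B_H\|\le\frac{(1+\beta)\beta^H}{1-\beta}.$$
As $\|R\|\le1$, we can fix a constant $H$ for which
$$\mu:=\langle B_HR,(B_HJJ^*B_H^*)^jB_HR\rangle$$
is within $\varepsilon/3$ of the desired moment.

*Probes.* Draw $t=(s,a,s')\sim w$ by sampling $s\sim m$ and making one call. Simulate independent $H$-step trajectories $\tau$ from $s$ and $\tau'$ from $s'$. Writing $\int_\tau F$ for the discounted return of a reward $F$, define
$$Z(F)=F(t)+\gamma\int_{\tau'}F-\int_\tau F .$$
Then $\mathbb E[Z(F)\mid t]=(B_HF)(t)$. Define $Z'$ in the same way, using the same $t$ and fresh trajectories. We call all this data a *probe* $\omega$. It costs $4H+1$ calls, and conditional independence gives
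$$\mathbb E[Z(F)Z'(G)]=\langle B_HF,B_HG\rangle .\tag{2}$$

Write $Z_x=Z(J1_x)$ for each state $x$, and let $b=(2H+1)\Lambda^H$. Each of the $2H+1$ transitions in $Z$ has a source distributed as $mP^i$ for some $i\le H$, and regularity gives $mP^i\le\Lambda^im$. Therefore
$$|Z(R)|\le b,\qquad\sum_x|Z_x|\le b,\qquad\mathbb E|Z_x|\le b\,m(x),\tag{3}$$
and likewise for $Z'$.

For independent probes $\omega_0,\dots,\omega_j$, put
$$\kappa(\omega,\tilde\omega)=\sum_x\frac{Z'_x(\omega)Z_x(\tilde\omega)}{m(x)},\qquad
\Gamma=Z(R;\omega_0)\prod_{i=1}^j\kappa(\omega_{i-1},\omega_i)\;Z'(R;\omega_j).$$
Since $JJ^*=\sum_x m(x)^{-1}J1_x\langle J1_x,\cdot\rangle$, expanding the product and applying (2) to each probe gives $\mathbb E\Gamma=\mu$.

*Rare states.* For $\delta\in(0,1)$, let $\bar\kappa$ be the part of the sum defining $\kappa$ with $m(x)\ge\delta/n$. Define $\bar\Gamma$ using $\bar\kappa$ in place of $\kappa$. The bounds (3) imply:

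- (a) $|\bar\kappa|\le b^2n/\delta$.
- (b) Averaging $|\kappa|$ or $|\bar\kappa|$ over either argument gives at most $b^2$, for every value of the other argument.
- (c) $\mathbb E|\kappa-\bar\kappa|\le b^2\sum_{x:\,m(x)<\delta/n}m(x)\le b^2\delta$.

Replace the factors $\kappa$ by $\bar\kappa$ one at a time. In each difference, integrate from both ends of the chain using (b), and then use (c). This yields $|\mathbb E\bar\Gamma-\mu|\le jb^{2j+2}\delta$. Fix $\delta$ so that this is at most $\varepsilon/3$.

*Variance.* Let $I\subseteq\{0,\dots,j\}$ be nonempty, and fix the probes $\omega_I$. Between each two consecutive elements of $I$, bound one factor $\bar\kappa$ using (a). The remaining factors form paths, each containing exactly one fixed probe. Integrating these from their free ends using (b) gives
$$\mathbb E\big[|\bar\Gamma|\,\big|\,\omega_I\big]\le b^{2j+2}(n/\delta)^{|I|-1}.$$
Also $\mathbb E|\bar\Gamma|\le b^{2j+2}$ by (b). Hence
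$$\mathbb E\Big[\big(\mathbb E[\bar\Gamma\mid\omega_I]\big)^2\Big]\le b^{4j+4}(n/\delta)^{|I|-1}.\tag{4}$$

Now draw $j+1$ independent batches of $N$ probes. Let $\hat\mu$ be the average of $\bar\Gamma$ over all tuples that take $\omega_i$ from batch $i$. Tuples sharing no probe are independent. The pairs of tuples that agree exactly on $I$ make up at most a fraction $N^{-|I|}$ of all pairs, and (4) bounds their covariance. For $N=\lceil c\,n^{1-1/(j+1)}\rceil$, using $|I|\le j+1$, we obtain
$$\operatorname{Var}\hat\mu\le b^{4j+4}\sum_{I\ne\emptyset}N^{-|I|}(n/\delta)^{|I|-1}\le b^{4j+4}\sum_{I\neq\emptyset}(c\delta)^{-|I|}.$$
For a large constant $c$, Chebyshev's inequality gives $|\hat\mu-\mathbb E\bar\Gamma|\le\varepsilon/3$ with probability at least $1-\alpha$. ∎

**Proof of Lemma 3.** The ratio of incoming to outgoing weight is $\Lambda^{-2L}$ in layer $-L$ and $\Lambda$ elsewhere. So the graph is $\Lambda$-regular.

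Given a potential $\Phi$, put $\Psi_i=\Lambda^{-i/2}\Phi(i,\cdot)$. Taking norms under the law of $u$ or $v$ as appropriate,
$$\begin{aligned}
W\|R+\operatorname{grad}\Phi\|^2={}&\sum_{i\ne0,L}\|\beta\Psi_{i+1}-\Psi_i\|^2+\mathbb E\big(r+\beta\Psi_1(v)-\Psi_0(u)\big)^2\\
&+\mathbb E\big(\gamma\Lambda^{-L}\Psi_{-L}(u')-\Psi_L(v)\big)^2 .
\end{aligned}$$
Since $\mathbb Er=0$, centering every $\Psi_i$ centers every random variable being squared, which cannot increase the sum. We may therefore assume that all $\Psi_i$ have mean zero. By independence, the last term then equals $\gamma^2\Lambda^{-2L}\|\Psi_{-L}\|^2+\|\Psi_L\|^2$.

Write $f=\Psi_0$ and $g=\beta\Psi_1$. Put $e_i=\Psi_i-\beta\Psi_{i+1}$ for $1\le i<L$, and $e_L=\Psi_L$. Given $g$, the only constraint on these centered functions is $g=\sum_{i=1}^L\beta^ie_i$. By Cauchy–Schwarz,
$$\min\sum_{i=1}^L\|e_i\|^2=\frac{\|g\|^2}{\sum_{i=1}^L\beta^{2i}}=\frac{\lambda\|g\|^2}{1-\beta^{2L}}.\tag{5}$$
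Dropping the terms that involve negative layers proves $Wd(R)^2\ge\mathcal E$.

Conversely, let $(f,g)$ attain $\mathcal E$. We may take both to be centered, and $f=\mathbb E[g(v)\mid u]$. Thus $\|f\|^2\le\|g\|^2\le\mathcal E/\lambda$. Choose the positive layers to attain (5), and set $\Psi_{-i}=\beta^if$ for $0\le i\le L$. The summands with $i<0$ vanish, so the total is at most
$$\mathcal E+\frac{\beta^{2L}}{1-\beta^{2L}}\lambda\|g\|^2+\beta^{2L}\|f\|^2\le(1+\eta_L)\mathcal E .\qquad∎$$

**Proof of Proposition 2.** *Part 1.* The minimization separates over blocks, so consider one block. Traverse its cycle starting with the type 0 fork, from $(1,-z_0)$ to $(1,z_0)$. After $k-1$ more forks we reach $(k,z_0\cdots z_{k-1})=(k,\sigma z_k)$. The type $k$ fork pays $-\sigma$ for entering this exit.

We can therefore index exits and forks by $x\in\mathbb Z_{2k}$ as follows. Fork $x$ pays $-\chi(x)$ for entering exit $x$ and $\chi(x)$ for entering exit $x+1$, where $\chi(0)=1$, $\chi(k)=\sigma$, and $\chi$ vanishes elsewhere. Minimizing over $f$ leaves
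$$\mathcal E_\sigma=\min_g\frac1{2k}\sum_x\left[\Big(\chi(x)+\frac{g(x+1)-g(x)}2\Big)^2+\lambda g(x)^2\right].$$

At the frequencies $\varphi\in\frac\pi k\mathbb Z/2\pi\mathbb Z$, the normalized Fourier coefficients of $\chi$ are $(1+\sigma e^{-\mathrm ik\varphi})/(2k)$. They equal $1/k$ at the $k$ frequencies with $e^{\mathrm ik\varphi}=\sigma$, and vanish at the others. The difference operator has a multiplier of modulus $|\sin(\varphi/2)|$. Minimizing at each frequency gives
$$\mathcal E_\sigma=\frac1{k^2}\sum_{\varphi:\ e^{\mathrm ik\varphi}=\sigma}\frac{\lambda}{\lambda+\sin^2(\varphi/2)} .$$
The summand is a multiple of the Poisson kernel:
$$\frac{\lambda}{\lambda+\sin^2(\varphi/2)}=\frac{2\sinh^2\theta}{\cosh2\theta-\cos\varphi}=\tanh\theta\sum_{\ell\in\mathbb Z}e^{-2\theta|\ell|}e^{\mathrm i\ell\varphi}.$$
Summing over the $k$ frequencies removes every $\ell$ that is not a multiple of $k$. Hence
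$$\mathcal E_\sigma=\frac{\tanh\theta}k\sum_{\ell\in\mathbb Z}\sigma^\ell e^{-2k\theta|\ell|}=\frac{\tanh\theta}k\cdot\frac{1+\sigma e^{-2k\theta}}{1-\sigma e^{-2k\theta}}=\frac{\tanh\theta}{k}\,\rho_k^{\,\sigma}.$$

*Part 2.* We may assume $q\le M$. The state weights, and all transitions leaving layers other than 0, are the same in every instance. So assume the algorithm queries exactly $q$ distinct states of layer 0. We strengthen each answer to reveal the identity of the fork, including its block and type $j$, and that block's sign $z_j$. This determines all of the fork's outgoing transitions and rewards.

Because the naming is uniformly random, each query reveals a uniformly random new fork, whichever name is chosen. The revealed forks thus form a sample without replacement that is independent of the signs.

Under either value of $\sigma$, any $k$ of a block's $k+1$ signs are independent and uniform. Conditional on a sample in which no block is represented by all $k+1$ types, the answers therefore have the same law in both cases. In each block there are $2^{k-1}$ ways to choose one fork of every type. So the probability that some block is represented by all types is at most
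$$M\,2^{k-1}\Big(\frac q{2kM}\Big)^{k+1}\le\frac{q^{k+1}}{M^k}.\qquad∎$$

**Proof of Theorem 1.** For part 1, the quantity $Q=\langle BR,p(Y)BR\rangle$ from Lemma 2 is a fixed linear combination of the moments of orders $0,\dots,k-1$. By Proposition 1 and a union bound, $O(n^{1-1/k})$ calls give an estimate with $|\hat Q-Q|\le\varepsilon^2$ with probability at least $2/3$. Then $\sqrt{\max(\hat Q,0)}$ is within $\varepsilon$ of $\sqrt Q\in[d(R),\rho_kd(R)]$.

For part 2, fix $L$ with $\rho^2(1+\eta_L)<\rho_k^2$. By Proposition 2, we can fix $\varepsilon>0$ such that
$$\rho\sqrt{(1+\eta_L)\mathcal E_{-1}/W}+\varepsilon<\sqrt{\mathcal E_{+1}/W}-\varepsilon .$$
Take the $L$-extension of the twisted cycle gadget with $M=\lfloor n/(2k(2L+1))\rfloor$. By Lemma 3, a valid output is at most the left side when $\sigma=-1$, and at least the right side when $\sigma=+1$. The two output distributions of an estimator thus have total variation distance at least $1/3$. Proposition 2 now gives $q^{k+1}\ge M^k/3$, so $q=\Omega(n^{1-1/(k+1)})$.

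For the final claim, $\lceil\operatorname{arcoth}(\rho)/\theta\rceil$ is the least $k$ with $\rho_k\le\rho$. Apply part 1 with $k$ and, if $k\ge2$, part 2 with $k-1$. If $k=1$, at least one call is needed to distinguish $R=0$ from a reward with $d(R)>2\varepsilon$. ∎

**Proof of Corollary 1.** By (1), estimating $\|K(R)\|$ within $\varepsilon$ gives a $(\rho,\varepsilon)$-estimator. Apply Theorem 1. ∎

**Proof of Corollary 2.** Choose $k$ with $1/(k+1)\le\delta$. If $\gamma^2\Lambda<1$ and $\rho=1$, apply Theorem 1 directly. If $\gamma^2\Lambda\ge1$, then every $\Lambda'$-regular graph with $1\le\Lambda'<\gamma^{-2}$ is $\Lambda$-regular. As $\Lambda'\uparrow\gamma^{-2}$, the corresponding $\theta$ tends to zero and $\rho_k$ tends to infinity. Apply Theorem 1 with a value of $\Lambda'$ for which $\rho_k>\rho$. ∎

### A.2 Two tasks with a single threshold

**Proof of Theorem 2.** Lemma 1 gives $\|BR\|^2\le(1+1/\lambda)d(R)^2\le\rho_1^2\|R\|^2$. To evaluate $BR$ at $t$, average $N$ conditionally independent copies of $Z(R)$ from the proof of Proposition 1. The mean squared error is at most $\|B-B_H\|^2+b^2/N$, so constant $H$ and $N$ suffice.

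For the lower bound, take a gadget with forks $c=1,\dots,M$, named by a uniformly random permutation, and independent uniform signs $z_c$. At fork $c$, action $a=\pm1$ leads to exit $(c,az_c)$ with reward $a$. Forks and actions are uniform. The energy is
$$\min_y\big((1+y)^2+\lambda y^2\big)=\frac{\lambda}{1+\lambda}=\rho_1^{-2}.$$

Draw an episode of the $L$-extension. Let $t_i$ be its transition leaving layer $i$, and let $a$ be the action in $t_0$. Write $F=K(R)=R+\operatorname{grad}\Phi$. Telescoping gives
$$\sum_{i=0}^L\gamma^iF(t_i)=a+\gamma^{L+1}\Phi(-L,u')-\Phi(0,u).$$
In each instance, $a$ is a uniform sign independent of $(u,u')$. Multiplying by $a$ and averaging over both the episode and the instance,
$$\sum_{i=0}^L\gamma^i\,\mathbb E[aF(t_i)]=1.\tag{6}$$

In every instance, the second moment of $F(t_i)$ is at most $W\Lambda^i\|F\|^2$. By (1) and Lemma 3, the term $i=0$ is therefore at most $(\rho/\rho_1)\sqrt{1+\eta_L}$.

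For $i\ge1$, run an $\varepsilon$-evaluator with $q$ calls on $t_i$, obtaining $\xi$. The transition $t_i$ is independent of the instance. If its source is a copy of exit $(c,e)$, then $a=ez_c$. Let $G$ be the event that the evaluator queries fork $c$ in layer 0. Random naming gives $\Pr(G)\le q/M$.

Flipping $z_c$ while keeping $t_i$ fixed negates $a$ and does not change the run until fork $c$ is queried. Hence $\mathbb E[a\xi1_{G^c}]=0$. By Cauchy–Schwarz and $\|F\|\le\rho$,
$$\mathbb E[aF(t_i)]=\mathbb E[aF(t_i)1_G]+\mathbb E[a(F(t_i)-\xi)1_{G^c}]\le\sqrt{W\Lambda^i}\,\big(\rho\sqrt{q/M}+\varepsilon\big).$$
Substituting into (6),
$$1\le\frac\rho{\rho_1}\sqrt{1+\eta_L}+\frac{\beta\sqrt W}{1-\beta}\big(\rho\sqrt{q/M}+\varepsilon\big).$$
Fix $L$ so that the first term is below 1, and then fix $\varepsilon$ sufficiently small. It follows that $q=\Omega(M)$. The graph has $(3L+1)M$ states, so we may take $M=\Theta(n)$. ∎

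**Proof of Theorem 3.** The estimator of Theorem 1 with $k=1$ uses only the moment of order zero. It needs samples from $m$ but not the values $m(s)$, which proves the upper bound.

For the lower bound we use the following theorem of Valiant (2011). For any constants $0<c_1<c_2<1$, deciding with probability $2/3$ whether two distributions on $M$ points have total variation distance below $c_1$ or above $c_2$ requires $M^{1-o(1)}$ samples.

Take $c_1=\delta$ and $c_2=1-\delta$ for a small constant $\delta>0$. Mix each distribution with a fraction $\delta$ of the uniform distribution, obtaining distributions $p_{+1},p_{-1}$ of full support. Their total variation distance $\Delta$ is either below $\delta$ or above $(1-\delta)^2$.

Consider the gadget with one fork, where a uniform action $a=\pm1$ leads to $v\sim p_a$ with reward $a$. Put $h(v)=\mathbb E[a\mid v]$, so that $\mathbb Eh=0$ and $\mathbb E|h|=\Delta$. The energy is attained at $f=0$ and $g=-h/(1+\lambda)$, and equals
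$$\mathcal E=1-\beta^2\,\mathbb Eh^2 .$$
Since $\Delta^2\le\mathbb Eh^2\le\Delta$, the energy is at least $1-\beta^2\delta$ in the first case and at most $1-\beta^2(1-\delta)^4$ in the second. The ratio of these bounds tends to $\rho_1^2$ as $\delta\to0$.

Fix $\delta$ and $L$ so that the ratio exceeds $\rho^2(1+\eta_L)$. By Lemma 3, a $(\rho,\varepsilon)$-estimator on the $L$-extension distinguishes the two cases once the constant $\varepsilon$ is small enough. Each simulator call, and each sample from $m$, can be generated from at most one sample of the original distributions. The graph has $LM+L+1$ states, so at least $n^{1-o(1)}$ calls are necessary. ∎
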